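# The limits of the budget-free polytope in the Upgrading Graphical TSP

Claude

*Autonomous unpublished manuscript*

**Keywords:** GTSP; Edge upgrading; Integrality gap; Lagrangian relaxation; Branch-and-cut

**Abstract.** The Upgrading Graphical Traveling Salesman Problem asks for a cheapest tour when edge costs can be lowered within a budget. The facets known for it are those of the polytope obtained by dropping the budget, and we study how much this polytope can contribute. We consider instances in which each single cost and price is negligible and upgrading divides costs by a bounded factor, and we take the worst case over that factor. In this setting the known inequalities have integrality gap 2, even on planar graphs. A complete description of the polytope lowers the gap to exactly 4/3 on planar graphs, and on every class that contains the series-parallel graphs and excludes a minor. On arbitrary graphs its gap lies between 4/3 and 3/2. The lower bounds survive all knapsack and cost-based inequalities, and getting below 4/3 by branching on variables can require $2^{\Omega(\sqrt{|E|})}$ nodes.

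## 1. Introduction

Polyhedral studies of routing problems often set a budget constraint aside. They look for facets of the remaining polytope and then add them to a linear program that contains the budget. The best possible outcome is a complete description of that polytope, which yields the Lagrangian bound obtained by dualizing the budget (Geoffrion, 1974). The quality of this bound therefore limits the whole approach.

The Graphical Traveling Salesman Problem (GTSP) goes back to Fleischmann (1985) and Cornuéjols et al. (1985). Goemans (1995) compared its valid inequalities in the worst case, and formulations with binary variables are studied in Ermel and Walter (2020) and Carr et al. (2023). Landete et al. (2023) introduced the Upgrading GTSP (U-GTSP). They showed that connectivity, parity and $p$-connectivity inequalities induce facets of its budget-free polytope under suitable conditions. They used these, with cover and cost-based inequalities, in a branch-and-cut algorithm, whose bounds they assessed experimentally.

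For several other structures, dualizing one budget loses almost nothing. The loss is at most the cost of one edge for spanning trees (Ravi and Goemans, 1996), a result applied to upgrading in Saharoy and Sen (2014). It is at most two edges for matchings (Berger et al., 2011), and Grandoni and Zenklusen (2010) treat matchings with two budgets. These proofs combine solutions with different prices into one that is close to their average. We know of no corresponding analysis for tours.

In this work we show that tours cannot be combined without a constant loss, and we find the constant for planar graphs. We assume that single costs and prices are negligible and that upgrading divides costs by a bounded factor. The worst-case ratios between the optimum and the lower bound, defined precisely in Section 2, are the following.

| Used together with the budget | Planar graphs | All graphs |
|---|---|---|
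| Inequalities of Landete et al. (2023) | 2 | 2 |
| Complete description of the budget-free polytope | 4/3 | between 4/3 and 3/2 |

The table is unchanged if all knapsack and cost-based inequalities are added. On planar graphs, new facets can thus remove two thirds of the worst-case gap and no more. We do not determine the exact value for arbitrary graphs.

Section 2 defines the relaxations, and Section 3 analyzes the known inequalities. Section 4 gives the 4/3 example and the bound on branching. Section 5 shows how to merge two tours, Section 6 derives the upper bounds, and Section 7 concludes.

## 2. The problem and its relaxations

Let $G=(V,E)$ be a connected graph and $T>0$ a budget. Each edge has $K$ levels, with finite costs $c_e^1\ge\dots\ge c_e^K\ge0$ and prices $0=\alpha_e^1\le\dots\le\alpha_e^K$. For $W\subseteq V$, let $\delta(W)$ and $E(W)$ be the sets of edges with exactly one end and with both ends in $W$.

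A *tour* of a multigraph is a connected spanning multiset of edges with all degrees even. Costs are paid for each traversal, and prices once for each edge used. Multiplicities above two can be reduced by two. We may therefore write a tour as $H=(S,C)$, where $S$ is its support and $C\subseteq S$ is the even subgraph of edges traversed once. Then
$$c(H)=2c(S)-c(C),\qquad \alpha(H)=\alpha(S).$$

A *solution* is a tour of $G$ with a level for each edge used. The U-GTSP asks for the minimum cost $z^*$ of a solution with price at most $T$. We assume $z^*>0$. A tour that uses parallel copies of an edge, possibly at different levels, can be turned into a solution by moving all these traversals to the highest level used. Neither cost nor price increases (cf. Theorem 20 in Landete et al., 2023).

Variables $x_e^k$ and $y_e^k$ indicate that $e$ is traversed at level $k$ once and twice, respectively. Put $X=\sum_kx^k$ and $Y=\sum_ky^k$. Let $z_L$ be the minimum of $\sum_{e,k}c_e^k(x_e^k+2y_e^k)$ over the nonnegative points satisfying

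$$\sum_{e,k}\alpha_e^k(x_e^k+y_e^k)\le T, \tag{1}$$
$$X_e+Y_e\le1\quad\forall e\in E, \tag{2}$$
$$(X+2Y)(\delta(W))\ge2\quad\forall\,\emptyset\ne W\subsetneq V, \tag{3}$$
$$X(\delta(W)\setminus F)\ge X(F)-|F|+1\quad\forall\, W\subset V,\ F\subseteq\delta(W),\ |F|\text{ odd}, \tag{4}$$
$$(X+2Y)(\delta(W_0))+2\sum_{1\le i<j\le p}(X+Y)(W_i:W_j)\ge2p. \tag{5}$$

In (5), $W_0,\dots,W_p$ is any partition of $V$, and $(W_i:W_j)$ is the set of edges between two parts. Constraints (3)–(5) are the connectivity, parity and $p$-connectivity inequalities.

Let RU-GTSP$(G)$ be the convex hull of all solutions, whatever their price. Let $z_R$ be the minimum cost over its intersection with (1). We write $z_L^+$ and $z_R^+$ for the bounds obtained by adding two further families:

- *Knapsack inequalities* are all those valid for the binary points satisfying (1) and (2). They include the cover inequalities and their liftings.
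- *Cost-based inequalities* are defined as follows. Take $F\subseteq E$ and, for each $e\in F$, a type ($x$ or $y$) and a set of levels $L_e$. Suppose that every choice of levels from these sets can be replaced by levels with no greater total price and strictly smaller total cost. Then the corresponding variables sum to at most $|F|-1$. This includes all the inequalities in Section 4 of Landete et al. (2023).

Optimal solutions satisfy both families, so all four bounds are at most $z^*$.

An instance has *speed-up* $\sigma$ if $c_e^1\le\sigma c_e^K$ for all $e$. It has *grain* $\tau$ if $c_e^1\le\tau z^*$ and $\alpha_e^K\le\tau T$ for all $e$. For a bound $z$ and a class of graphs $\mathcal G$, define
$$\operatorname{gap}_\sigma(z,\mathcal G)=\lim_{\tau\to0}\ \sup\frac{z^*}{z},\qquad \operatorname{gap}(z,\mathcal G)=\sup_\sigma\operatorname{gap}_\sigma(z,\mathcal G).$$
The inner supremum ranges over the instances on $\mathcal G$ with speed-up $\sigma$ and grain $\tau$. Letting $\tau\to0$ excludes gaps caused by a single large item.

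**Lemma 1.** *Let $K=2$, let all prices be 0 or 1, and let $T$ be an integer. A nonnegative point that satisfies (1) and (2) and vanishes at level 1 satisfies all knapsack and cost-based inequalities.*

**Proof.** On the level-2 variables, (1) and (2) have 0/1 coefficients and laminar supports, so they define an integral polytope. In a cost-based inequality some $L_e$ omits level 2, because choosing level 2 everywhere has minimum cost. That edge contributes 0, and every other edge contributes at most 1. ♦

**Lemma 2** (Ravi and Goemans, 1996). *If a convex combination of spanning trees has cost at most $L$ and price at most $B$, then some spanning tree has price at most $B$ and cost at most $L+\max_e c_e$.*

**Proof.** The minimum cost over the spanning tree polytope, subject to price at most $B$, is attained at a vertex or on an edge of that polytope. The ends of an edge differ by one exchange, and one of them has price at most $B$. ♦

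## 3. The known inequalities

**Theorem 1.** *Both $z_L$ and $z_L^+$ have gap 2, on planar graphs and on all graphs.*

**Proof.** By (5), $X+Y$ has value at least $p$ on the edges crossing any partition into $p+1$ parts. Hence $(x_e^k+y_e^k)$ dominates a convex combination of spanning trees of the multigraph with one copy of each edge per level (Schrijver, 2003, Chapter 50). Doubling the tree of Lemma 2 gives $z^*\le2z_L+2\tau z^*$. So the gap is at most 2.

For the lower bound we use repeated substitution, as in Grünbaum and Motzkin (1962). The graph of Tutte (1946) is planar, cubic, 3-connected and non-Hamiltonian, and has 46 vertices. Deleting one vertex leaves a piece with 45 vertices. Substituting this piece for a vertex of a planar, cubic, 3-edge-connected graph preserves these three properties.

Start from a prism with $m$ vertices and substitute at all vertices $d$ times. The result has $n=45^dm$ vertices. Give every edge costs $(45^d+1,\,1)$ and prices $(0,1)$, and let $T=n$.

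Set $x_e^2=2/3$ for all $e$ and all other variables to zero. This point has cost and price $n$. Every cut has at least three edges. This gives (3), and also (4), which reads $\frac23|\delta(W)\setminus F|+\frac13|F|\ge1$. The left side of (5) equals $\sum_{i\ge1}X(\delta(W_i))\ge2p$. By Lemma 1, $z_L^+\le n$.

A *$t$-block* is the set of $45^t$ vertices that arises from one vertex in the last $t$ rounds. Exactly three edges leave it. A cycle not contained in a $t$-block, $t\geq1$, therefore visits it and each of its 45 sub-blocks at most once. It misses a sub-block, since Tutte's graph is not Hamiltonian. By induction it contains at most $44^t$ vertices of the block.

Let $(S,C)$ be a solution within the budget. The set $C$ consists of at most $|S|-n+1$ disjoint cycles, and each $d$-block meets at most one such cycle not contained in it. Thus
$$|C|\le44^dm+45^d(|S|-n+1).$$
At least $|S|-n$ edges are at level 1, so the cost is at least
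$$2|S|-|C|+45^d(|S|-n)\ \ge\ 2(n-1)-44^dm-45^d.$$
As $m\to\infty$ the grain tends to zero, and we obtain a gap of at least $2-(44/45)^d$. Finally let $d\to\infty$. ♦

## 4. A limit for the budget-free polytope

For integers $r\ge2$ and $\sigma\ge r+1$, put
$$\rho_{\sigma,r}=1+\frac{\sigma(r-1)}{\sigma(3r+1)+2r(r-1)}.$$
Then $\rho_{r^2,r}\to4/3$ as $r\to\infty$. For speed-up 4, the value in the benchmark instances of Landete et al. (2023), we have $\rho_{4,3}=15/13$.

### 4.1. The instances

The instances are rings of small gadgets. A tour must cross all gadgets with the same parity, while a convex combination of tours can use both parities.

**Theorem 2.** *On series-parallel graphs, $\operatorname{gap}_\sigma(z_R^+)\ge\rho_{\sigma,r}$.*

**Proof.** Let $\mu=(r-1)/(\sigma+r-1)$, so that $\mu\sigma=(1-\mu)(r-1)$. Let $h\ge2$ be an integer and $n$ a multiple of $\sigma+r-1$. Take vertices $v_1,\dots,v_n=v_0$ and $u_1,\dots,u_n$. Gadget $i$ consists of:

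- an edge $f_i=v_{i-1}v_i$ of cost $\sigma$;
- an edge $g_i=v_{i-1}u_i$ with costs $(\sigma,1)$ and prices $(0,1)$;
- a cycle $Z_i$ made of two $u_i$–$v_i$ paths, each with $h$ edges of cost $r/h$.

All edges other than the $g_i$ have two identical levels of price zero. The budget is $T=(1-\mu)n$.

Consider two solutions that use only level 2. Solution $H_0$ traverses every $f_i$ and every $Z_i$ once, with cost $n(\sigma+2r)$ and price 0. Solution $H_1$ traverses every $g_i$ twice and every $Z_i$ once, with cost $n(2+2r)$ and price $n$. Applying Lemma 1 to $\mu H_0+(1-\mu)H_1$ gives
$$z_R^+\le nA,\qquad A=2r+\mu\sigma+2(1-\mu).$$

Now take any solution within the budget. Along either path of $Z_i$, all multiplicities have the same parity and at most one is zero. An odd path costs $r$, and an even path costs at least $2r-2r/h\ge r$.

Let $t_i$ be the total number of traversals of $f_i$ and $g_i$. The cut around $Z_i$ is $\{f_i,g_i,f_{i+1},g_{i+1}\}$, so all the $t_i$ have the same parity. By connectivity, at most one of them is zero. Call gadget $i$ *slow* if $g_i$ is not used at level 2. At least $\mu n$ gadgets are slow.

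(a) Suppose that the $t_i$ are even. With at most one exception, $f_i$ and $g_i$ together cost at least 2, and at least $2\sigma$ in a slow gadget. The total cost is at least
$$n\big(2r+2(1-\mu)+2\mu\sigma\big)-2\sigma=n(A+\mu\sigma)-2\sigma.$$

(b) Suppose that the $t_i$ are odd. A gadget that is slow, or in which $f_i$ is odd, costs at least $\sigma+2r\ge3r+1$. In any other gadget $g_i$ is odd. Parity at $u_i$ then makes one path of $Z_i$ even, and the gadget costs at least $3r+1-2r/h$. The total cost is at least
$$n\big(\mu(\sigma+2r)+(1-\mu)(3r+1)-2r/h\big)=n(A+\mu\sigma-2r/h).$$

In both cases,
$$z^*\ge n(A+\mu\sigma-2r/h)-2\sigma. \tag{6}$$
The grain tends to zero as $n\to\infty$. Since $1+\mu\sigma/A=\rho_{\sigma,r}$, letting $n$ and then $h$ grow proves the theorem. ♦

### 4.2. Branching

Consider search trees that branch on the variables $x_e^k,y_e^k,X_e,Y_e$, which covers both strategies of Landete et al. (2023). At each node we allow all the constraints defining $z_R^+$, together with the branching decisions. As in Jeroslow (1974), interchangeable variables make such trees large.

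**Theorem 3.** *Let $0<\varepsilon<\rho_{\sigma,r}-1$. There are series-parallel instances, with speed-up $\sigma$ and grain tending to zero, on which every such tree proving the lower bound $z^*/(\rho_{\sigma,r}-\varepsilon)$ has $2^{\Omega(\sqrt{|E|})}$ leaves.*

**Proof.** Fix $h$ and $\beta>0$ such that $\mu+2\beta\le1$ and
$$\frac{A+\mu\sigma-2r/h}{A+6\sigma\beta}>\rho_{\sigma,r}-\varepsilon.$$
Let $m=\lfloor\beta n\rfloor$. Replace each edge of the previous instance by $m$ parallel *lanes*. A lane is a copy of the edge followed by a null edge, of cost and price zero. Then $|E|=\Theta(m^2)$. Contracting the null edges shows that (6) still holds.

Give each lane, independently and uniformly, one of the multiplicity pairs $(1,1)$, $(2,2)$, $(0,2)$ at level 2, and follow the tree to a leaf. Each branching variable is either always zero or a nonconstant function of the state of one lane. For a leaf, let $\Lambda$ be the set of lanes in which a nonconstant variable has been fixed. The leaf is reached with probability at most $(2/3)^{|\Lambda|}$. We show that every reachable leaf has $|\Lambda|\ge m$, so that there are at least $(3/2)^m$ leaves.

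Suppose that $|\Lambda|<m$, and keep the states on $\Lambda$ from an outcome reaching the leaf. For $j=0,1$, define $\hat H_j$ as follows. For each original edge $e$, select one of its lanes outside $\Lambda$.

- If $e$ has no lane in $\Lambda$, the copy of $e$ in the selected lane gets the multiplicity of $e$ in $H_j$.
- Otherwise it gets multiplicity 1 or 2, so that the total over all copies of $e$ has the same parity as in $H_j$.

This determines the state of the selected lane. All remaining lanes get state $(0,2)$.

Each $\hat H_j$ is a solution that obeys the branching decisions. Compared with $H_j$, it uses at most $2m$ additional copies, each contributing at most $2\sigma$ to the cost and 1 to the price. Give weight $\mu+2m/n$ to $\hat H_0$ and the remaining weight to $\hat H_1$. The resulting point has price at most $T$ and cost at most $n(A+6\sigma\beta)$. By Lemma 1 it is feasible at the leaf. For large $n$ its cost is below $z^*/(\rho_{\sigma,r}-\varepsilon)$, a contradiction. ♦

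**Remark 1.** The preprocessing of Landete et al. (2023) deletes a level of an edge when another path between its ends has no greater cost and price, so it would remove identical lanes. A perturbation prevents this. For a sufficiently small $\eta>0$, add $j\eta$ to the level-2 cost and $(m-j)\eta$ to the level-2 price of the $j$th copy of each edge. Add $(m+1)\eta$ to its level-1 cost, except for copies of the $g_i$, and add $1/2$ to $T$. No level-2 variable is then deleted, and the same binary points satisfy (1). The proof is unaffected.

## 5. Merging two tours

A *pair* consists of a connected multigraph $\Gamma$, possibly with loops, and two tours $H_j=(S_j,C_j)$, $j=0,1$, whose supports partition its edges. Each edge has a nonnegative cost $c_e$ and price $\alpha_e$, and *weight* $w_e=c_e+\alpha_e$. We require total weight at most 1.

Fix $\lambda_0,\lambda_1\ge0$ with sum 1, and put
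$$\bar c=\lambda_0c(H_0)+\lambda_1c(H_1),\qquad\bar\alpha=\lambda_0\alpha(H_0)+\lambda_1\alpha(H_1).$$
A *$(\rho,\varepsilon)$-merge* is a tour of $\Gamma$ with cost at most $\rho\bar c+\varepsilon$ and price at most $\bar\alpha+\varepsilon$. No constant below depends on $\lambda_0,\lambda_1$. Throughout the section, $1/\gamma$ is a positive integer.

Recall that, in a connected graph, every vertex set of even size is the set of odd-degree vertices of some subgraph.

**Lemma 3.** *Contracting an edge set $F$ of a pair gives a pair. A $(\rho,\varepsilon)$-merge of $\Gamma/F$ yields a $(\rho,\varepsilon+2w(F))$-merge of $\Gamma$.*

**Proof.** Contraction preserves tours and does not increase $\bar c$ or $\bar\alpha$. Viewed in $\Gamma$, a tour of $\Gamma/F$ has an even number of odd vertices in each component of $(V(\Gamma),F)$. Adding each edge of $F$ once or twice, as appropriate, gives a tour. ♦

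The next statement is a standard form of the Shapley–Folkman lemma.

**Lemma 4.** *Let $b_1,\dots,b_N\in\mathbb R^D$ have entries of absolute value at most $b$, and let $\lambda\in[0,1]$. Some index set $I$ satisfies $\|\sum_{i\in I}b_i-\lambda\sum_ib_i\|_\infty\le Db$.*

**Proof.** A vertex of $\{t\in[0,1]^N:\sum t_ib_i=\lambda\sum b_i\}$ has at most $D$ fractional coordinates. Round them. ♦

### 5.1. Graphs with an excluded minor

A nonempty vertex set $U$ is a *$\gamma$-separator* if, for each component of $\Gamma-U$, the edges incident with that component weigh at most $\gamma$ in total.

Given a small separator, we choose between the two tours piece by piece and repair parity inside the support already paid for. The factor 4/3 comes from a device familiar in cycle covers (see Bermond et al., 1983): two even subgraphs and their symmetric difference cover their union exactly twice.

**Lemma 5.** *A pair with edge weights at most $\tau\le\gamma$ and a $\gamma$-separator $U$ of size at most $s$ has a $\big(\frac43,\ 11\gamma+2s(s+1/\gamma)\tau\big)$-merge.*

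**Proof.** A *fragment* is either the set of edges incident with a component of $\Gamma-U$, or a single edge with both ends in $U$. The fragments partition the edges. Each is connected, meets $U$ and weighs at most $\gamma$.

Assign each fragment to a vertex of $U$ that it meets. Pack the fragments of each vertex greedily into *pieces* of weight at most $2\gamma$, at most one of which weighs less than $\gamma$. We obtain $N\le s+1/\gamma$ connected pieces $(V_i,E_i)$.

Associate with each piece the differences in cost and in price between $H_1$ and $H_0$ on $E_i$. These are at most $4\gamma$ in absolute value. By Lemma 4 with $D=2$, there are choices $j(i)\in\{0,1\}$ such that
$$S^\circ=\bigcup_i(S_{j(i)}\cap E_i),\qquad C^\circ=\bigcup_i(C_{j(i)}\cap E_i)$$
satisfy
$$2c(S^\circ)-c(C^\circ)\le\bar c+8\gamma,\qquad\alpha(S^\circ)\le\bar\alpha+8\gamma. \tag{7}$$

A vertex of $V_i\setminus U$ has all its edges in $E_i$. Since $S_{j(i)}$ is connected and spanning, every component of $(V_i,S_{j(i)}\cap E_i)$ therefore meets $U$. Adding at most $s-1$ edges of $E_i$ gives a connected graph $(V_i,S_i')$. The set $S=\bigcup_iS_i'$ is connected and spanning, and $w(S\setminus S^\circ)\le Ns\tau$.

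For $j=0,1$, choose $J_i^j\subseteq S_i'$ with the same odd vertices as $C_j\cap E_i$. For $j=j(i)$, choose $C_j\cap E_i$ itself. The union $J^j=\bigcup_iJ_i^j$ has the same degree parities as $C_j$, so it is an even subgraph of $S$. Moreover, $C^\circ\subseteq J^0\cup J^1$.

Each edge of $J^0\cup J^1$ lies in exactly two of $J^0$, $J^1$ and $J^0\triangle J^1$. One of these three even subgraphs, say $C$, thus has $c(C)\ge\frac23c(C^\circ)$. Since $C^\circ\subseteq S^\circ$, the tour $(S,C)$ costs at most
$$2c(S^\circ)-\tfrac23c(C^\circ)+2Ns\tau\ \le\ \tfrac43\big(2c(S^\circ)-c(C^\circ)\big)+2Ns\tau.$$
Its price is at most $\alpha(S^\circ)+Ns\tau$. The claim follows from (7). ♦

We use the following theorem of Demaine et al. (2011), which extends the planar case due to Klein (2008). For every graph $M$ and positive integer $k$ there is a number $t$ such that the edges of any $M$-minor-free graph can be partitioned into $k$ classes, the contraction of any one of which leaves treewidth at most $t$.

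**Theorem 4.** *For every graph $M$ and $\varepsilon>0$ there is $\tau>0$ such that every $M$-minor-free pair with edge weights at most $\tau$ has a $(4/3,\varepsilon)$-merge.*

**Proof.** Take $\gamma\le\varepsilon/14$. Apply the cited theorem with $k=1/\gamma$ to the underlying simple graph, putting parallel edges in the same class. Contract a class of weight at most $\gamma$.

Take a rooted tree decomposition of width at most $t$, and assign each edge to a bag containing its ends. While the remaining tree carries weight greater than $\gamma$, mark a lowest node whose remaining subtree does so, and delete that subtree. At most $1/\gamma$ nodes are marked. Every component of the tree minus the marked nodes carries weight at most $\gamma$.

Let $U$ consist of the vertices in the marked bags and one arbitrary vertex. The bags meeting a component of the graph minus $U$ form an unmarked subtree, which carries all edges incident with that component. Hence $U$ is a $\gamma$-separator of size at most $(t+1)/\gamma+1$. For small $\tau$, Lemma 5 gives error at most $12\gamma$. Lemma 3 adds $2\gamma$. ♦

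### 5.2. Arbitrary graphs

Distances are now measured with $w$. We first treat pairs of small radius, where a bounded number of parity errors is cheap to repair. We then show that balls of small radius and large weight are the only obstacle to small separators.

**Lemma 6.** *For every $\varepsilon>0$ there is $\eta\in(0,1)$ with the following property. If all edge weights of a pair are at most $\eta$ and all vertices lie within distance $\eta$ of a vertex $v$, then the pair has a $(3/2,\varepsilon)$-merge.*

**Proof.** Take $\gamma\le\varepsilon/8$ and set
$$D=1/\gamma+3,\qquad N=2D^2/\gamma+1,\qquad\eta=\gamma/(4N).$$
By symmetry assume $\lambda_0c(H_0)\le\lambda_1c(H_1)$. We keep a few segments of $H_1$ and connect the rest with doubled edges of $S_0$.

Decompose $C_1$ into cycles. List the edges of $S_1$ as $e_1,e_2,\dots$, going around these cycles one after another and ending with $S_1\setminus C_1$.

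For $t\in[0,1]$ let $\ell_t=tc+(1-t)\alpha$. For $R\subseteq S_1$, let $\varphi_t(R)$ be the minimum of $\ell_t(Q)$ over the sets $Q\subseteq S_0$ for which $R\cup Q$ is connected and spanning. If $\kappa$ counts components, Kruskal's algorithm gives
$$\varphi_t(R)=\int_0^\eta\Big(\kappa\big(R\cup\{e\in S_0:\ell_t(e)\le u\}\big)-1\Big)\,du.$$
Thus $\varphi_t$ is nonincreasing and supermodular. The numbers
$$a_t(e_i)=\varphi_t(\{e_1,\dots,e_{i-1}\})-\varphi_t(\{e_1,\dots,e_i\})$$
lie in $[0,\eta]$ and sum to $\varphi_t(\emptyset)\le\ell_t(S_0)\le1$. Adding $e_i$ to any subset of its predecessors lowers $\varphi_t$ by at least $a_t(e_i)$. Hence
$$\varphi_t(R)\le\varphi_t(\emptyset)-a_t(R). \tag{8}$$

Give each $e\in S_1$ a vector with $D$ entries: its price, its contribution to $c(H_1)$, and $a_t(e)$ for $t=0,\gamma,2\gamma,\dots,1$. The entries of one vector sum to at most $D\eta\le\gamma/D$. Those of all vectors sum to at most $D$. We can therefore cut the list greedily into at most $N$ intervals, each with entry sum at most $\gamma/D$. By Lemma 4, some union $R$ of intervals receives a fraction $\lambda_1$ of each of the $D$ totals, up to an error of $\gamma$.

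By (8), $\varphi_t(R)\le\lambda_0\ell_t(S_0)+\gamma$ for the grid values of $t$. Moving $t$ by at most $\gamma/2$ changes the $\ell_t$-value of any edge set by at most $\gamma/2$. Therefore
$$\varphi_t(R)\le\lambda_0\ell_t(S_0)+2\gamma\qquad\text{for all }t\in[0,1].$$

Contract $R$ and consider the spanning trees contained in $S_0$. By the separation theorem in the cost–price plane, some convex combination of them has cost at most $\lambda_0c(S_0)+2\gamma$ and price at most $\lambda_0\alpha(S_0)+2\gamma$. Lemma 2 gives one tree $Q$ within these bounds, except for an additional cost of at most $\eta$.

Take $R$ with its multiplicities in $H_1$, and take $Q$ twice. This multigraph is connected and spanning. Each interval meets $C_1$ in whole cycles and at most two paths, so at most $4N$ vertices are odd. Join each of them to $v$ by a shortest path. This adds weight at most $4N\eta=\gamma$ and gives a tour. Its price is at most $\bar\alpha+4\gamma$, and its cost is at most
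$$\lambda_1c(H_1)+2\lambda_0c(H_0)+8\gamma\le\tfrac32\bar c+\varepsilon.\qquad ♦$$

**Theorem 5.** *For every $\varepsilon>0$ there is $\tau>0$ such that every pair with edge weights at most $\tau$ has a $(3/2,\varepsilon)$-merge.*

**Proof.** Take $\gamma\le\varepsilon/15$. Let $\eta$ be given by Lemma 6 for error $\gamma^2$, put $\eta_0=\eta\exp(-1/\gamma^2)$, and require $\tau\le\eta$.

We use region growing (Leighton and Rao, 1999). Let $B(v,t)$ be the set of vertices within distance $t$ of $v$. An edge $e$ leaves this ball only for radii in an interval of length at most $w_e$. Thus
$$\int_0^\infty|\delta(B(v,t))|\,dt\le1. \tag{9}$$

Suppose that $w(E(B(v,\eta_0)))>\gamma$ for some $v$. Since $\int_{\eta_0}^{\eta}\gamma^2\,dt/t=1$, by (9) there is $t\in[\eta_0,\eta]$ such that $B=B(v,t)$ satisfies $t\,|\delta(B)|\le\gamma^2$. Let $F$ be the union of shortest paths from $v$ to the inner ends of the edges in $\delta(B)$. Then $F\subseteq E(B)$ and $w(F)\le\gamma^2$.

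The graph $\Gamma/F$ consists of two graphs with one common vertex: $\Gamma'$, with edge set $E(B)\setminus F$, and $\Gamma''$, with the other edges. A tour restricts to a tour on each side of a cut vertex. So both graphs are pairs, and the union of their merges is a merge whose error is the sum of theirs.

Lemma 6 applies to $\Gamma'$. By Lemma 3, we can thus pass from $\Gamma$ to $\Gamma''$ at an additional error of $3\gamma^2$. Each such step removes weight greater than $\gamma$. After at most $1/\gamma$ steps, with total error at most $3\gamma$, we reach a pair in which $w(E(B(v,\eta_0)))\le\gamma$ for every $v$.

In this pair, take a maximal set $Z$ of vertices at mutual distances greater than $\eta_0/2$. A doubled spanning tree weighs at most 2, so $|Z|\le4/\eta_0$. By (9), each $v\in Z$ has a radius $t_v\in[\eta_0/2,\eta_0]$ with $|\delta(B(v,t_v))|\le2/\eta_0$. Let $U$ consist of both ends of all edges in these cuts and one arbitrary vertex. Then $|U|\le16/\eta_0^2+1$.

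Every component of the graph minus $U$ meets some ball $B(v,t_v)$, and none of its incident edges crosses the boundary of that ball. These edges therefore lie inside the ball and weigh at most $\gamma$ in total. So $U$ is a $\gamma$-separator. For small $\tau$, Lemma 5 gives a merge with error at most $12\gamma$, and the total error is at most $15\gamma$. ♦

## 6. The gap of the complete description

**Theorem 6.** *Let $\rho=3/2$, or let $\rho=4/3$ and restrict $G$ to exclude a fixed minor. For every $\varepsilon\in(0,1]$ there is $\tau>0$ such that every instance with grain $\tau$ has a solution with price at most $(1+\varepsilon)T$ and cost at most $\rho z_R+\varepsilon z^*$. If the instance also has speed-up $\sigma$, then*
$$z^*\le(1+2\sigma\varepsilon)(\rho z_R+\varepsilon z^*).$$

**Proof.** Scale costs and prices so that $z^*=T=1$, and take $\tau\le\varepsilon$. The value $z_R$ is attained at a vertex or on an edge of RU-GTSP$(G)$, hence at a convex combination $\lambda_0H_0+\lambda_1H_1$ of two solutions.

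If some $\lambda_j\ge1/(1+\varepsilon)$, then $H_j$ proves the first claim. Otherwise both multipliers are at least $\varepsilon/2$, and the costs and prices of $H_0$ and $H_1$ sum to at most $4/\varepsilon$. Take disjoint copies of their edge sets on $V$, with their levels, and multiply costs and prices by $\varepsilon/4$. This gives a pair with edge weights at most $\tau$. Theorem 4 or 5, with error $\varepsilon^2/4$, proves the first claim.

Suppose that the solution obtained exceeds the budget. Order its edges of positive price by nondecreasing ratio of cost contribution to price. Return them to level 1 in this order until the budget is met. The price removed is at most $\varepsilon+\tau\le2\varepsilon$, out of a total greater than 1. By the ordering, these edges carry at most a fraction $2\varepsilon$ of the cost. Their costs grow by a factor of at most $\sigma$, which proves the second claim. ♦

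**Corollary 1.** *If $\mathcal G$ contains the series-parallel graphs and excludes a minor, then*
$$\operatorname{gap}(z_R,\mathcal G)=\operatorname{gap}(z_R^+,\mathcal G)=\frac43 .$$
*For the class of all graphs, both gaps lie in $[4/3,\,3/2]$.*

**Proof.** For the upper bounds, fix $\sigma$ and let $\varepsilon\to0$ in Theorem 6. For the lower bounds, take $\sigma=r^2$ and let $r\to\infty$ in Theorem 2. Both apply to both bounds because $z_R\le z_R^+$. ♦

**Remark 2.** Landete et al. (2023) also allow edges that must be built before use, with $c_e^1=\infty$. In that case $z^*/z_R^+$ can approach 2 on planar graphs, even when all finite costs and all prices are negligible.

Take a cycle of $n$ such edges, each with cost 1 and integer price $\Delta$ at level 2. Join one of its vertices $u$ to a new vertex $u'$ by a null edge. Add $\Delta$ further vertices, each of which can be joined to $u$ or to $u'$ by building an edge of cost 0 and price 1. Let $T=(n+1)\Delta-1$. The cycle cannot be completed, so $z^*=2(n-1)$.

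Now mix the whole cycle, with weight $1-1/\Delta$, and a doubled spanning path of it, with weight $1/\Delta$. Double $uu'$ and give each of the $2\Delta$ unit-price edges $y_e^2=1/2$. This point lies in RU-GTSP$(G)$, uses only level 2, and costs at most $n(1+1/\Delta)$. It also satisfies all knapsack inequalities: accompany the cycle by $\Delta-1$ uniformly chosen unit-price edges, and the path by $2\Delta-1$ of them. Each resulting binary point has price $T$, and their mean is the given point. Letting $n,\Delta\to\infty$ gives the ratio 2.

## 7. Conclusions

With negligible single costs and prices and bounded speed-up, the known inequalities for the U-GTSP have gap 2, which spanning trees already guarantee. Further facets of RU-GTSP$(G)$ can reduce it to at most 3/2 in general and to exactly 4/3 on planar graphs.

The remaining gap comes from parity, which ties many small decisions together. Cuts that remove it must use the budget and the routing constraints jointly, since the two convex hulls taken separately do not suffice.

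The exact gap on arbitrary graphs remains open. The only place where our proof exceeds 4/3 is Lemma 6, so the question reduces to merging two tours in a graph of small radius.
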